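\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{The Price of Least Squares in Multiclass Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized least squares with simplex coding is consistent, and one matrix factorization serves all $T$ classes, because the estimator is linear in the labels. We determine what this linearity costs in examples when the classes are linearly separable and the inputs are standard Gaussian in $\R^d$. For $T\ge3$, $\eps\le c/\log T$ and large $d$, the best label-linear method needs $d^{\Theta(T^2/\eps^2)}$ examples to reach misclassification risk $\eps$. The lower bound holds for every kernel, including kernels built from unlabeled data, and a polynomial kernel attains it. For two classes $O(d/\eps^3)$ examples suffice, and a linear multiclass SVM needs $\tilde O(dT/\eps)$. A lower bound exponential in a power of $T$ persists however the regularization parameter is tuned.
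\end{abstract}

\section{Introduction}

The square loss is an attractive choice for problems with many classes. Mroueh, Poggio, Rosasco and Slotine \cite{MPRS} combined it with the simplex coding and obtained a consistent method, S-RLS, whose dominant training and tuning cost does not depend on the number of classes. Their experiments, like others before and since \cite{RK,HB}, found it about as accurate as methods based on other losses. Its best known defect is \emph{masking}: with linear features, a class lying between two others may never be predicted, even if the classes are linearly separable \cite{ESL}. The usual remedy is a richer kernel.

In this paper we ask how well the best possible kernel can do. We show that, from three classes on, no kernel removes masking at polynomial cost, even for noiseless labels and Gaussian inputs. We find the number of examples required, up to a constant factor in the exponent. The lower bound uses only the property that makes S-RLS cheap, namely that the labels enter linearly. It is a bound on the misclassification risk itself, on a problem that a linear SVM solves with a number of examples nearly linear in $dT$.

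Section~\ref{sec:back} states the problem and reviews earlier work. Section~\ref{sec:smooth} describes the class of methods, which is analyzed in Section~\ref{sec:theory}. Section~\ref{sec:algo} treats parameter tuning and computational cost. All proofs are in the appendices.

\section{Problem Statement and Previous Work}\label{sec:back}

Let $X$ have the standard Gaussian law $\gamma_d$ on $\R^d$, and let $\mathcal Y=\{1,\dots,T\}$. Denote by $\BB_{d,T}$ the set of linear classification rules
\[
b(x)=\argmax_{y\in\mathcal Y}\big(\scal{w_y}{x}+w_{y,0}\big).
\]
Ties are always resolved in favor of the smallest label. The data are $n$ independent pairs $(x_i,y_i)$ with $x_i\sim\gamma_d$ and $y_i=b(x_i)$, for an unknown target $b\in\BB_{d,T}$. The misclassification risk of a rule $\hat b$ is $R(\hat b)=\PP(\hat b(X)\ne b(X))$, so the Bayes risk is zero.

This problem is easy. The error sets of linear rules have VC dimension $O(dT\log T)$. Hence any linear rule that fits the sample, such as the hard margin SVM of \cite{CS}, has expected risk at most $\eps$ after $O(dT\log T\log(1/\eps)/\eps)$ examples \cite{BEHW}.

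\medskip\noindent{\bf Relaxation by Least Squares.}
The simplex coding of \cite{MPRS} uses unit vectors $c_1,\dots,c_T\in\R^{T-1}$ with pairwise inner products $-1/(T-1)$, and decodes by $D(\alpha)=\argmax_y\scal{\alpha}{c_y}$. Let $k$ be a kernel with Gram matrix $K$, and let $k_x=(k(x,x_i))_{i\le n}$. For $\lambda>0$, S-RLS returns $D(f_\lambda)$, where
\begin{equation}\label{rls}
f_\lambda(x)=\sum_{i=1}^n\big[(K+n\lambda I)^{-1}k_x\big]_i\,c_{y_i}.
\end{equation}
The comparison inequalities in \cite{MPRS} bound the excess risk of $D(f_\lambda)$ from above by the excess square loss. They give no bound from below.

\medskip\noindent{\bf Previous Work on Least Squares Classification.}
A rule of thumb in \cite[Section 4.2]{ESL} says that $T$ aligned classes may call for polynomial features of degree $T-1$. It concerns one family of features and is not a bound on sample size. The multiclass risk of least squares with linear features has been computed in Gaussian models \cite{TOS,SAS,WS}. In some overparameterized regimes, least squares with simplex labels coincides with the multiclass SVM \cite{WMT}.

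\medskip\noindent{\bf Previous Lower Bounds.}
Strong lower bounds on the \emph{square loss} are known for linear estimators \cite{DJ} and for kernel methods \cite{GMMM,KMS}. They do not transfer to classification, since a poor regression estimate can decode correctly \cite{MNSBHS}. Lower bounds on the misclassification risk through dimension or margin complexity \cite{KMS} apply to every training loss, so they cannot be large for a problem that is linear in the raw inputs. The bounds for halfspaces in \cite{DLS,DKPZ} rely on adversarial label noise. We know of no earlier superpolynomial lower bound on the risk of least squares that holds for all kernels and for linearly separable classes.

\section{Linear Smoothers with Simplex Coding}\label{sec:smooth}

We keep only one feature of \eqref{rls}.

\begin{definition}[Linear Smoother]
A linear smoother is an estimator $f(x)=\sum_{i=1}^na_i\,c_{y_i}$ whose real weights $a_i$ are measurable functions of $x,x_1,\dots,x_n$, and possibly of independent randomness, but not of the labels. We write $n^*(d,T,\eps)$ for the least $n$ at which some linear smoother satisfies $\E R(D(f))\le\eps$ for all $b\in\BB_{d,T}$.
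\end{definition}

Since $\scal{c_y}{c_{y'}}=(T\,\ind[y=y']-1)/(T-1)$, the prediction is a vote with signed weights:
\begin{equation}\label{vote}
D(f(x))=\argmax_{y}\sum_{i:\,y_i=y}a_i .
\end{equation}

\begin{remark}[Examples]
The definition covers S-RLS with any kernel, minimum norm interpolation, and gradient descent on the square loss of a kernel model, started at zero and run for a fixed time. It also covers nearest neighbors, Parzen rules and label propagation. The weights may depend on $d,T,\eps$ and on the law of $X$. In particular, one may first learn any representation from unlimited unlabeled data and then fit a least squares layer.
\end{remark}

\section{Sample Complexity Analysis}\label{sec:theory}

The following theorem is our main result.

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item If $T=2$ and $0<\eps<1$, then $n^*(d,2,\eps)\le Cd/\eps^3$.
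\item If $T\ge3$, $0<\eps\le c/\log T$ and $d\ge s:=T^2/\eps^2$, then
\[
(ed/s)^{cs}\ \le\ n^*(d,T,\eps)\ \le\ (ed/s)^{Cs}.
\]
The upper bound is attained by S-RLS with a polynomial kernel of degree $O(s)$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
Method & $T=2$ & $T\ge3$\\ \hline
Best linear smoother & $O(d/\eps^3)$ & $d^{\,\Theta(T^2/\eps^2)}$\\ \hline
Linear multiclass SVM & $\tilde O(d/\eps)$ & $\tilde O(dT/\eps)$\\ \hline
\end{tabular}
\caption{Examples needed for risk $\eps\le c/\log T$ when $d\ge s^2$. For $d=\lceil s\rceil$ the top right entry is $2^{\Theta(d)}$.}
\end{table}

A different code does not restore polynomial sample complexity.

\begin{corollary}\label{codes}
Consider a rule $\argmax_y\sum_iA_i(y,y_i)$, where the $T\times T$ tables $A_i$ depend only on $x,x_1,\dots,x_n$. Let $T\ge3$, $\eps\le c$ and $d\ge\eps^{-2}$. If the expected risk is at most $\eps$ for all $b\in\BB_{d,T}$, then $n\ge(ed\eps^2)^{c/\eps^2}$. Here $c>0$ is absolute.
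\end{corollary}

This includes least squares with any output code and Euclidean nearest codeword decoding. It also includes one-vs-all least squares with a different kernel for each class.

\begin{remark}[Why the third class matters]
Let $F(v)$ be the total weight of the examples lying below level $v$ in some direction, with the test point at level $0$. Two classes only constrain the sign of $F-F(\infty)/2$, and a smooth $F$ can satisfy this constraint. A third class can be placed in a thin slab. It must win when the slab contains the test point and lose when it does not. This forces $F$ to jump at $0$ by an amount comparable to its nearby variation. In a random direction, however, $F$ is a smooth function plus sampling noise. We show that neither part can supply the jump unless $n$ is huge.
\end{remark}

\begin{remark}[Scope]
The lower bound is a worst case over targets. The hard targets have classes of very unequal sizes, some of them empty, and no margin is assumed. We do not know whether the factor $\log T$ in the range of $\eps$ can be removed.
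\end{remark}

\section{Computational Aspects and Parameter Tuning}\label{sec:algo}

In \cite{MPRS} the parameter $\lambda$ is chosen by leave-one-out, so the final rule is no longer linear in the labels. The next result covers every method of selection, including an oracle that knows the target.

\begin{theorem}\label{tuned}
There is an absolute constant $c>0$ such that the following hold for $T\ge1/c$.
\begin{enumerate}
\item Let $2\le G\le e^{cT/\log T}$, $d\ge s:=T^2/\log^2G$ and $n\le(ed/s)^{cs}$. For any linear smoothers $f_1,\dots,f_G$ there is $b\in\BB_{d,T}$ with
$\E\min_{g\le G}R(D(f_g))\ge c/\log T$.
\item Let $d\ge T^{2/3}$ and $n\le\exp(cT^{2/3})$. For any kernel, which may depend on $x_1,\dots,x_n$, there is $b\in\BB_{d,T}$ with
$\E\inf_{\lambda>0}R(D(f_\lambda))\ge c/\log T$.
\end{enumerate}
\end{theorem}

\subsection{Comparison of Computational Cost}

The batch least squares experiments in \cite{MPRS} choose among $100$ values of $\lambda$. These values and the kernel width are computed from the inputs alone, so part 1 applies with $G=100$. At fixed $n$, the dominant cost of this procedure is independent of $T$. To guarantee risk below $c/\log T$ on separable Gaussian data with $d\ge T^4$, it must read $d^{\Omega(T^2)}$ examples. The linear SVM reaches the same risk in time polynomial in $d$ and $T$.

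Our bounds do not apply to methods that otherwise use the labels nonlinearly. Examples are discriminant analysis, supervised feature learning and the iterated least squares methods of \cite{AKKSV}.

\appendix
\section{Proof of the Upper Bounds}\label{app:up}

Throughout, $\varphi$ is the standard normal density.

\medskip\noindent{\bf Two classes.}
Code the labels by $\pm1$ and take
\[
a_i=\tfrac1n\big(\scal{x}{x_i}-\|x_i\|^2+d+\eta\big),\qquad\eta=\eps/20 .
\]
Up to exchanging the labels, the target is $y=\operatorname{sign}(t-\theta)$, where $t=\scal wx$, $\|w\|=1$ and $\theta\in[0,\infty]$. Let $p=\PP(t>\theta)$. We have $\E[yt]=2\varphi(\theta)$ and $\E[y(t^2-1)]=2\theta\varphi(\theta)$. So the mean of $f(x)$ given $x$ is
\[
\bar f(x)=2\varphi(\theta)(t-\theta)-\eta(1-2p),
\]
where the first term is $0$ if $\theta=\infty$. Moreover $\E(f-\bar f)^2\le(3d+\eta^2)/n$.

We claim that $y\bar f\ge\eta/2$ outside an event of probability $\eps/4$. If $p\le\eps/4$, this inequality holds whenever $t<\theta$. Otherwise it holds unless $|t-\theta|\le\eta/\varphi(\theta)$. Since $\theta p\le\varphi(\theta)$, the density of $t$ on that interval is at most $\varphi(\theta)e^{\eta/p}\le\varphi(\theta)e^{1/5}$. The interval thus has probability at most $3\eta$, and the claim follows. By Chebyshev's inequality the expected risk is at most $\eps/4+16d/(n\eta^2)$. This proves part 1 of Theorem~\ref{main}.

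\medskip\noindent{\bf Many classes.}
We follow the Hermite method of \cite{KOS}, with the rotation argument of \cite{Kane}. Let $X,Z$ be independent with law $\gamma_d$, and put $X_\theta=X\cos\theta+Z\sin\theta$. Along $\theta\in[0,2\pi)$, two scores of $b$ either coincide or agree at most twice. Hence the sequence of labels $b(X_\theta)$, with isolated ties ignored, has no subsequence $y,y',y,y'$ with $y\neq y'$. Such a sequence has at most $2T-1$ runs \cite{DS}. By stationarity, $\PP(b(X)\ne b(X_\theta))\le T\theta/\pi$.

Let $e_y$ be the standard basis of $\R^T$, and let $W_j$ be the squared norm of the degree $j$ Hermite component of $e_{b(X)}$. The last probability equals $\sum_jW_j(1-\cos^j\theta)$. Taking $\theta=m^{-1/2}$ gives $\sum_{j>m}W_j\le T/\sqrt m$.

Let $k(x,x')=\sum_{|\alpha|\le m}H_\alpha(x)H_\alpha(x')$, where the $H_\alpha$ are the orthonormal Hermite polynomials. The estimator $\hat u(x)=\frac1n\sum_ik(x,x_i)e_{y_i}$ has unbiased Hermite coefficients up to degree $m$. Each has total variance at most $1/n$. Therefore
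\[
\E\|\hat u(X)-e_{b(X)}\|^2\le\frac T{\sqrt m}+\frac1n\binom{d+m}m\le\frac\eps{16}
\]
for $m=\lceil1024s\rceil$ and $n=\lceil\frac{32}\eps\binom{d+m}m\rceil\le(ed/s)^{Cs}$. With probability at least $1-\eps/2$ the squared distance is at most $1/8$, and then the true class leads the vote by at least $1/2$.

As $\lambda\to\infty$, the weights in \eqref{rls}, multiplied by $\lambda$, converge to $k_x/n$. Choose $\lambda$ so that the $\ell^1$ distance is below $1/2$ with probability at least $1-\eps/2$. This choice does not depend on $b$, and it gives $\E R(D(f_\lambda))\le\eps$. \qed

\section{Proof of the Lower Bound}\label{app:low}

We prove a statement about fixed inputs and fixed weights. The test point is denoted by $x_0$.

\begin{proposition}\label{core}
There is an absolute $c>0$ such that the following holds. Let $T\ge3$, $0<\eps\le c/\log T$, $d\ge s=T^2/\eps^2$ and $1\le n\le(ed/s)^{cs}$. There are a probability measure $\pi$ on $\BB_{d,T}$ and a set $\mathcal G\subset(\R^d)^{n+1}$ of Gaussian measure at least $0.9$ such that, for all $(x_0,\dots,x_n)\in\mathcal G$ and all $a\in\R^n$,
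\begin{equation}\label{goal}
\pi\Big\{b:\ D\Big(\sum_{i=1}^na_ic_{b(x_i)}\Big)\ne b(x_0)\Big\}\ge2\eps .
\end{equation}
\end{proposition}

Every linear smoother then has expected risk at least $1.8\eps$ on average over $\pi$. This gives the lower bound in Theorem~\ref{main}.

\subsection{Parameters}

We use two classical facts about a polynomial $P$ of degree at most $m$, for $m\ge1$. They are due to Mhaskar and Saff and to Freud; see \cite{Lub}. With sup norms over $\R$ and an absolute constant $C_0\ge1$,
\begin{equation}\label{freud}
\|P\varphi\|_\infty=\max_{|\theta|\le\sqrt{2m}}|P(\theta)\varphi(\theta)|,\qquad\|(P\varphi)'\|_\infty\le C_0\sqrt m\,\|P\varphi\|_\infty .
\end{equation}

Let $\tau>0$ be a small absolute constant, fixed at the end. Set
\[
L=\Big\lfloor\frac{\tau^{28}s}{400C_0^2}\Big\rfloor,\quad h=\frac1{20C_0\sqrt L},\quad\ell=\tau^2h,\quad\delta=\tau^{13}h,\quad\Lambda=3\sqrt L,\quad\rho=(L/d)^{1/4}.
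\]
In this appendix $C,c',c_1,c_2$ are positive absolute constants that do not depend on $\tau$. The values of $C$ and $c'$ may change from line to line. The constant $c$ of the proposition is chosen after $\tau$. By taking it small we may assume that $L$ is as large as we wish in terms of $\tau$, and that $n\le(d/L)^{L/64}$.

Note that $\delta\ge\eps/(\tau T)$, $\Lambda/\ell\le s$ and $d/L\ge\tau^{-28}$. Since $\eps\le c/\log T$, it follows that
\begin{equation}\label{param}
\frac1{T\delta}+\frac\ell\delta+\Big\lceil\log_2\frac\Lambda\ell\Big\rceil\le\frac{3\tau}\eps,\qquad(6\sqrt\rho)^L\le(L/d)^{L/16}\le n^{-2}e^{-L}.
\end{equation}

Let $\mathcal G$ be the set where $|\scal{x_i}{x_j}/d-\ind[i=j]|\le\rho$ for all $0\le i,j\le n$. By Bernstein's inequality its complement has measure at most $2(n+1)^2\exp(-c'L\sqrt{d/L})\le0.1$.

Fix a point of $\mathcal G$ and a vector $a$. Draw $w\sim N(0,(1-10\rho)I/d)$ and put $t_i=\scal w{x_i}$ and $t=t_0$. The event $\mathcal W=\{|t|\le1\}$ has probability at least $1/2$. Define
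\[
\nu=\sum_{i=1}^na_i\,\mathrm{Dirac}_{t_i-t},\qquad F(v)=\nu((-\infty,v]).
\]

A \emph{partition} divides $\R$ into at most $T$ intervals with distinct labels. It defines a target that labels $x$ according to $\scal wx$. This target lies in $\BB_{d,T}$ up to boundary points, which the $t_i$ avoid almost surely. Indeed, for cut points $\theta_1<\theta_2<\cdots$, use the scores $\sum_{l\le j}(\scal wx-\theta_l)$, $j\ge0$, and give unused labels the score $-1$. For a partition $\mathcal P$, let $\mathrm{err}(\mathcal P)$ be the probability over $w$ that $x_0$ is misclassified.

\subsection{Correct Classification Forces a Jump}

A \emph{probe} is a list of adjacent intervals of the form $(\cdot,\cdot]$. One of them, called its home, contains $0$. A probe with one interval \emph{fails} if $\nu(\text{home})\le0$. A probe with several intervals fails if one of them has larger $\nu$-mass than the home.

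For $T\ge5$ we only use probes made of one or two bounded intervals. For $T\le4$ we only use probes with at most two finite endpoints, and with at most one if there is a single interval.

\begin{lemma}\label{probe}
Consider a random probe whose finite endpoints are independent and come in a fixed order. Suppose each is uniform on an interval of length at least $r$ inside $[-r',r']$. There is a measure $\mu$ on partitions, independent of the inputs and of $a$, with total mass at most $C(1/(Tr)+r'/r)$, such that
\[
\PP(\mathcal W,\ \text{the probe fails})\le\int\mathrm{err}\,d\mu .
\]
For the probe $\{\R\}$ the same inequality holds with a measure of mass $1$.
\end{lemma}

\begin{proof}
For $\{\R\}$ use the constant label $2$. Label $1$ then has vote $0$ and wins ties.

Otherwise let $\xi$ be the endpoint with the shortest range $Z$, and let $z=|Z|$. Call the differences between the other endpoints and $\xi$ the shape. Each difference ranges over an interval at most twice as long as the range of its endpoint. So the law of $(\xi,\text{shape})$ is at most $4$ times the uniform law on the product of $Z$ and a box. It suffices to treat a fixed, correctly ordered shape and then average.

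Place a copy of the shape on the axis of the $t_i$, with its distinguished endpoint at $\theta$. Let $E_\theta$ be the event that $t$ lies in the home of this copy and the resulting probe fails. With $Z'=Z+[-1,1]$, the substitution $\theta=t+\xi$ bounds the probability in question by $z^{-1}\int_{Z'}\PP(E_\theta)\,d\theta$.

Let $m=\max\{1,\lfloor\min\{(T-2)/3,\,1/(2r')\}\rfloor\}$ and $p=(z+2)/m$. The copies at $\theta,\theta+p,\dots,\theta+(m-1)p$ are disjoint, since $p\ge4r'$ when $m\ge2$. Their endpoints define a partition $\mathcal P_\theta$. If $T\ge5$, it has at most $3m+1\le T-1$ intervals. If $T\le4$, it has at most three, and at most two for a one-interval probe. For one-interval probes we can therefore leave label $1$ unused.

The events $E_{\theta+jp}$, $0\le j<m$, are disjoint. By \eqref{vote}, each implies that $x_0$ is misclassified under $\mathcal P_\theta$. Hence $\int_{Z'}\PP(E_\theta)\,d\theta$ is at most the integral of $\mathrm{err}(\mathcal P_\theta)$ over the first length $p$ of $Z'$. The total mass used is at most $4p/z\le4+8/(mr)$, and $1/m\le C(1/T+r')$.
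\end{proof}

Let $r_0=\delta$, and $r_i=2^{i-1}\ell$ for $1\le i\le\lceil\log_2(\Lambda/\ell)\rceil$. Draw all $\alpha_i,\beta_i$ independently and uniformly from $[r_i,2r_i]$. Put
\[
I_0=(-\alpha_0,\beta_0],\qquad J=\nu(I_0).
\]
We use the following probes.
\begin{itemize}
\item \emph{Level $0$.} If $T\ge5$, the probe $\{I_0\}$. If $T\le4$, the probe $\{\R\}$ and the probe formed by $I_0$ and the two adjacent half-lines.
\item \emph{Level $i\ge1$, right side.} Let $o=-\alpha_{i-1}$ if $T\ge5$, and $o=-\infty$ if $T\le4$. Take, with $v=\beta_i$, the two probes
\begin{equation}\label{pair}
\{(o,\beta_{i-1}],\ (\beta_{i-1},v]\}\qquad\text{and}\qquad\{(o,v]\}.
\end{equation}
\item \emph{Level $i\ge1$, left side.} The mirror images, with the roles of $\alpha$ and $\beta$ exchanged.
\end{itemize}
By \eqref{param}, the measures given by Lemma~\ref{probe} for these probes have total mass at most $C\tau/\eps$. Draw a partition from their normalized sum, independently of $w$. This defines $\pi$, which depends neither on the inputs nor on $a$.

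\emph{From now on suppose that \eqref{goal} is false.} Then the probabilities $\PP(\mathcal W,\text{ the probe fails})$ sum to at most $C\tau$.

Call a point $v$ with $\ell\le|v|\le\Lambda$ \emph{good} if
\begin{equation}\label{good}
|F(v)-F(-\alpha_0)|\le6J\,(v/\ell)^2,
\end{equation}
and \emph{bad} otherwise. Let $\mathcal C\subset\mathcal W$ be the event that $|t|\le1$ and no probe fails.

\begin{lemma}\label{jump}
We have $\PP(\mathcal W\setminus\mathcal C)\le C\tau$, $J>0$ on $\mathcal C$, and
\[
\E\Big[\ind_{\mathcal C}\int_{\ell\le|v|\le\Lambda}\ind[v\text{ is bad}]\,\frac{dv}{|v|}\Big]\le C\tau .
\]
\end{lemma}

\begin{proof}
The first claim is a union bound. Work on $\mathcal C$ and write $\tilde F=F-F(-\alpha_0)$. If $T\ge5$, level $0$ gives $J>0$. If $T\le4$, both half-lines have mass at most $J$ and $\nu(\R)>0$. So $J>0$ and both masses lie in $[-2J,J]$. In either case $|\tilde F|\le2J$ at $-\alpha_0$ and $\beta_0$, and also at $\pm\infty$ if $T\le4$.

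If neither probe in \eqref{pair} fails for a given $v$, then
\[
\tilde F(o)\le\tilde F(v)\le2\tilde F(\beta_{i-1})-\tilde F(o).
\]
The left side is symmetric. By induction, $|\tilde F|\le2\cdot3^iJ$ at $-\alpha_i$ and $\beta_i$. The same bound holds at every $v$ with $|v|\in[r_i,2r_i]$ whose two probes do not fail. Such a $v$ is good, because $3^i\le3(v/\ell)^2$.

On $[r_i,2r_i]$ we have $dv/v\le dv/r_i$, which is the law of $\beta_i$, and likewise on the left. So the expectation is at most the sum of the failure probabilities.
\end{proof}

\subsection{Weighted Polynomials}

Fix $|t|\le1$. Let $\mathcal S$ be the space of functions $g(v)=P(v)\varphi(t+v)$ with $\deg P\le L$. For integers $1\le j\le\Lambda/h-1$, \emph{block $j$} is $[jh,(j+1)h]$, and block $-j$ is its mirror image.

\begin{lemma}\label{smooth}
There is $c_1>0$ such that the following hold for all $g\in\mathcal S$.
\begin{enumerate}
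\item Let $\mathcal E$ be a set of blocks with $\sum_{j\in\mathcal E}1/|j|\le c_1$. Suppose every block $j\notin\mathcal E$ contains a point where $|g|\le B|j|^3$. Then $|g|\le CB$ and $|g'|\le CB/h$ on $[-h,h]$.
\item $\max_{|v|\le h}|g(v)|\le\frac Ch\int|g(v)|\min\{1,h/|v|\}\,dv$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a polynomial $M$ a multiplier if $M(0)=1$ and $|M|\le1$ on $[-\Lambda,\Lambda]$. Suppose $\deg M\le L$. Bernstein's inequality $|M'(v)|\le L/\sqrt{\Lambda^2-v^2}$ gives $|M'|\le1/(20h)$ and $M\ge1/2$ on $[-h,h]$. Put $u=gM$. By \eqref{freud} with $m=2L$, the maximum of $|u|$ is attained in $[-\Lambda+1,\Lambda-1]$, and
\begin{equation}\label{lip}
\|u'\|_\infty\le\|u\|_\infty/(10h).
\end{equation}
Consequently $|g|\le2\|u\|_\infty$ and $|g'|\le\|u\|_\infty/h$ on $[-h,h]$. It remains to bound $\|u\|_\infty$ for a suitable $M$.

We build multipliers from Chebyshev polynomials. For an odd $m\in[L/12,L/6]$, let
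\[
M_0(v)=\frac{\sin(m\arcsin(v/\Lambda))}{mv/\Lambda}.
\]
This is a multiplier of degree $m-1$, and $|M_0(v)|\le C\min\{1,h/|v|\}$ on $[-\Lambda,\Lambda]$. For $0<|z|\le\Lambda$, let $q=\lceil\Lambda/|z|\rceil$ and $\Lambda_z=|z|/\sin(\pi/4q)\ge\Lambda$. Then $M_z(v)=\cos(2q\arcsin(v/\Lambda_z))$ is a multiplier of degree $2q\le4\Lambda/|z|$ that vanishes at $z$.

For part 1 take $M=M_0^3\prod_{j\in\mathcal E}M_{jh}$. Its degree is at most $L/2+4c_1\Lambda/h\le L$ if $c_1=1/(480C_0)$. Every block now contains a point where $|u|\le CB$. One such point lies within $2h$ of the maximizer of $|u|$. So \eqref{lip} gives $\|u\|_\infty\le CB+\|u\|_\infty/5$.

For part 2 take $M=M_0$. By \eqref{lip}, $|u|\ge\|u\|_\infty/2$ on an interval of length $h$ inside $[-\Lambda,\Lambda]$. Integrate over this interval.
\end{proof}

\subsection{Sampling Noise}

In this subsection all probabilities are conditional on $t$, with $|t|\le1$. The first lemma is a form of the near-orthogonality of high degree Hermite components that underlies \cite{DKS,GMMM}.

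\begin{lemma}\label{indep}
Let $Z$ consist of $q\le4$ distinct coordinates of $(t_1,\dots,t_n)$, and let $\psi\in L^2(\gamma_q)$. Then $\E|\psi(Z)|\le C\|\psi\|_{L^1(\gamma_q)}$. If $\psi$ is orthogonal to all polynomials of degree at most $L$, then
\[
|\E\psi(Z)|\le Cn^{-2}e^{-L}\|\psi\|_{L^2(\gamma_q)}.
\]
Moreover, each $t_i$ has density at least $c'$ on $[-2,2]$.
\end{lemma}

\begin{proof}
Given $t$, the vector $Z$ is Gaussian. Its mean $\bar z$ has entries at most $2\rho$ in absolute value. Its covariance $\Sigma$ differs entrywise from $(1-10\rho)I$ by at most $2\rho$. This gives the last claim, and shows that $I-\Sigma$ has its spectrum in $[2\rho,18\rho]$.

Let $\vartheta=6\sqrt\rho$ and $\tilde Z\sim N(\bar z/\vartheta,\ I-(I-\Sigma)/\vartheta^2)$. The mean of $\tilde Z$ is bounded and its covariance has spectrum in $[1/2,17/18]$. Hence its density with respect to $\gamma_q$ is at most $C$. Also $\E\psi(Z)=\E(U_\vartheta\psi)(\tilde Z)$, where $U_\vartheta$ is the Ornstein--Uhlenbeck operator. This operator is a contraction on $L^1(\gamma_q)$ and multiplies the Hermite component of degree $j$ by $\vartheta^j$. Now use \eqref{param}.
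\end{proof}

Let $\eta\le1/2$ be a small absolute constant, independent of $\tau$, to be fixed in Lemma~\ref{anti}. Suppose at most $\eta/\ell$ weights are nonzero. By Lemma~\ref{indep}, $J\ne0$ then has probability at most $C\delta/\ell$, which contradicts Lemma~\ref{jump} for small $\tau$. So there are more nonzero weights, and by continuity there is $\sigma>0$ with
\[
\sum_i\min\{a_i^2/\sigma^2,1\}=\eta/\ell .
\]
As is usual in Littlewood--Offord arguments, we treat large and small weights separately. Call $i$ \emph{heavy} if $|a_i|>\sigma$, and \emph{light} otherwise. Let $n_1$ be the number of heavy indices and $A^2=\sum_{\rm light}a_i^2$. Thus $n_1+A^2/\sigma^2=\eta/\ell$.

Let $\Pi$ be the orthogonal projection in $L^2(\gamma_1)$ onto polynomials of degree at most $L$. For bounded $\chi$ write $\chi^t=\chi(\cdot-t)$ and
\[
N(\chi)=\sum_{\rm light}a_i\,(\chi^t-\Pi\chi^t)(t_i),\qquad V(\chi)=\sum_{\rm heavy}a_i\,\chi^t(t_i).
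\]
Then
\begin{equation}\label{split}
\int\chi\,d\nu=\int\chi g\,dv+N(\chi)+V(\chi),\qquad g(v)=\varphi(t+v)\sum_{j\le L}H_j(t+v)\sum_{\rm light}a_iH_j(t_i),
\end{equation}
and $g\in\mathcal S$. We identify intervals with their indicators.

Consider a product of functions of distinct coordinates. It is orthogonal to all polynomials of degree at most $L$ as soon as one factor is. Expanding the square and using Lemma~\ref{indep} and $(\sum_{\rm light}|a_i|)^2\le nA^2$, we obtain, for any interval $I$,
\begin{equation}\label{second}
\E N(\chi)^2\le CA^2\int\chi^2dv\le\frac{C\eta\sigma^2}\ell\int\chi^2dv,\qquad\PP(t_i-t\in I\text{ for some heavy }i)\le Cn_1|I|\le\frac{C|I|}\ell .
\end{equation}

The next lemma shows that, at scale $\ell$, the noise has size of order $\sigma$ with constant probability.

\begin{lemma}\label{anti}
For $z\in[\ell,2\ell]$ let $\chi_z=\ind_{(z,z+\ell]}-\ind_{(z+\ell,z+2\ell]}$. If $\eta$ is small enough, there is $c_2>0$ such that, for all small $\tau$,
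\[
\PP\big(|N(\chi_z)+V(\chi_z)|\ge c_2\sigma\big)\ge c_2 .
\]
\end{lemma}

\begin{proof}
Write $\chi=\chi_z$ and $U=t+(z,z+2\ell]\subset[-2,2]$. We may assume $e^{-L}\le\ell^2$. The constants $C,c'$ below do not depend on $\eta$.

\emph{Case 1: $n_1\ell\ge\eta^2$.} Let $i,j$ be distinct heavy indices. Lemma~\ref{indep} gives $\PP(t_i\in U)\ge c'\ell$ and $\PP(t_i,t_j\in U)\le C\ell^2$. Expanding the square as in \eqref{second},
\[
\E\big[N(\chi)^2\,\ind[t_i\in U]\big]\le CA^2\ell^2\le C\eta\sigma^2\ell .
\]
Consider the event that $t_i$ is the only heavy point in $U$ and $|N(\chi)|\le\sigma/2$. It has probability at least $(c'-C\eta)\ell$. These $n_1$ events are disjoint, and on each of them $|N(\chi)+V(\chi)|\ge\sigma/2$. Their union has probability at least $(c'-C\eta)\eta^2$.

\emph{Case 2: $n_1\ell<\eta^2$.} Then $A^2\ge\eta\sigma^2/(2\ell)$. We first correct $\chi$ by a small bounded function so that its low degree part vanishes. By part 2 of Lemma~\ref{smooth}, every $u\in\mathcal S$ satisfies
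\[
\Big|\int\chi u\,dv\Big|\le C\tau^2\int|u(v)|\min\{1,h/|v|\}\,dv .
\]
By the Hahn--Banach theorem there is $\zeta$ with $|\zeta(v)|\le C\tau^2\min\{1,h/|v|\}$ and $\int(\chi-\zeta)u\,dv=0$ for all $u\in\mathcal S$.

Put $\psi=(\chi-\zeta)^t$. Then $\Pi\psi=0$, $|\psi|\le2$, $|\psi|\ge1/2$ on $U$, and $\|\psi\|^2_{L^2(\gamma_1)}\le C\ell$. Let $Y=N(\chi-\zeta)=\sum_{\rm light}a_i\psi(t_i)$. Expand $Y^2$ and $Y^4$. Apply the second bound of Lemma~\ref{indep} to the terms in which some index occurs exactly once, and its density bounds to the others. This gives
\[
\E Y^2\ge c'A^2\ell\ge c'\eta\sigma^2/2,\qquad\E Y^4\le C\big(\sigma^2A^2\ell+A^4\ell^2+A^4e^{-L}\big)\le C\eta\sigma^4 .
\]
By the Paley--Zygmund inequality, $|Y|\ge c'\sqrt\eta\,\sigma$ with probability at least $c'\eta$.

Next, $N(\chi)=Y+N(\zeta)$ and $\int\zeta^2\le C\tau^4h=C\tau^2\ell$. By \eqref{second}, $|N(\zeta)|$ exceeds $c'\sqrt\eta\,\sigma/2$ with probability at most $C\tau^2$. Finally, $V(\chi)\ne0$ with probability at most $C\eta^2$. So $|N(\chi)+V(\chi)|\ge c'\sqrt\eta\,\sigma/2$ with probability at least $c'\eta-C\eta^2-C\tau^2$.

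In both cases it suffices to take $\eta$ small and then $\tau$ small.
\end{proof}

\subsection{Conclusion}

Independently of everything else, draw $z$ uniformly from $[\ell,2\ell]$. In each block $j$, place an interval $I_j$ of length $\tau^3h/|j|$ uniformly at random. Let $\mathcal E$ be the set of $j$ such that an endpoint of $I_j$ is bad, or $V(I_j)\ne0$, or $|N(I_j)|>\sigma$.

Each endpoint of $I_j$ has density at most $2/h$ on block $j$, where $|v|\le2|j|h$. By \eqref{second}, given $\mathcal W$ the last two conditions have probability at most $C\tau/|j|$. With Lemma~\ref{jump} we get
\[
\E\Big[\ind_{\mathcal C}\sum_{j\in\mathcal E}\frac1{|j|}\Big]\le C\tau+C\sum_{j\ne0}\frac\tau{j^2}\le C\tau .
\]
Hence all of the following hold on $\mathcal W$, outside an event of probability $C\tau$:
\begin{itemize}
\item[(a)] $J>0$ and $\sum_{j\in\mathcal E}1/|j|\le c_1$, by Lemma~\ref{jump} and Markov's inequality;
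\item[(b)] the points $z,z+\ell,z+2\ell$ are good, by Lemma~\ref{jump};
\item[(c)] $V(I_0)=0$ and $|N(I_0)|\le\tau^5\sigma$, by \eqref{second} and $|I_0|\le4\tau^{11}\ell$.
\end{itemize}

Assume (a)--(c). For $j\notin\mathcal E$, \eqref{good} and \eqref{split} give $|\int_{I_j}g|\le48J\tau^{-4}j^2+\sigma$. By the mean value theorem, part 1 of Lemma~\ref{smooth} applies with
\[
B=\frac{48J\tau^{-4}+\sigma}{\tau^3h}.
\]
Applying \eqref{split} to $I_0$ now yields
\[
J\le4\delta\cdot CB+\tau^5\sigma\le C\tau^6J+C\tau^{10}\sigma+\tau^5\sigma .
\]
For small $\tau$ this forces $J\le\tau^4\sigma$, and so $B\le49\sigma/(\tau^3h)$.

By (b), $|\int\chi_z\,d\nu|\le CJ\le C\tau^4\sigma$. The bound on $g'$ gives $|\int\chi_zg|\le\ell^2\,CB/h\le C\tau\sigma$. So \eqref{split} implies
\[
|N(\chi_z)+V(\chi_z)|\le C\tau\sigma
\]
on $\mathcal W$, outside an event of probability $C\tau$. But by Lemma~\ref{anti}, the left side is at least $c_2\sigma$ on a part of $\mathcal W$ of probability at least $c_2/2$. For $\tau$ small enough this is a contradiction. Proposition~\ref{core} follows. \qed

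\section{Other Codes and Parameter Tuning}

\begin{proof}[Proof of Corollary~\ref{codes}]
Average the tables over the six permutations $\omega$ of $\{1,2,3\}$. For $y,y'\le3$,
\[
\tfrac16\sum_\omega A_i(\omega y,\omega y')=a_i\,\ind[y=y']+a_i'
\]
for some numbers $a_i,a_i'$. Let $b\in\BB_{d,3}$. With probability at least $1-6\eps$, the given rule is correct at $x$ for all six targets $\omega\circ b\in\BB_{d,T}$. In that case, for each $y\le3$ other than $b(x)$,
\[
\sum_iA_i(\omega b(x),\omega y_i)\ge\sum_iA_i(\omega y,\omega y_i)\qquad\text{for all }\omega .
\]
The inequality is strict when $\omega y<\omega b(x)$. Averaging shows that $b(x)$ wins the vote \eqref{vote} with weights $a_i$. Hence $n\ge n^*(d,3,6\eps)$, and Theorem~\ref{main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tuned}]
The idea is to place many independent hard problems side by side, so that the risk of each candidate concentrates.

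\emph{Part 1.} Let $c_*$ be the constant of Proposition~\ref{core}. Put
\[
\eps=c_*/\log T,\qquad m=\lceil16\log(2G)/\eps\rceil,\qquad T'=\lfloor T/m\rfloor .
\]
For small $c$ we have $T'\ge3$, and $T'^2/\eps^2$ lies between an absolute constant times $s$ and $s$. So Proposition~\ref{core} applies with $T'$ classes. Let $\pi$ and $\mathcal G$ be as given there.

Cut $\R^d$ into $m$ parallel slabs of equal Gaussian measure, and draw $b_1,\dots,b_m$ independently from $\pi$. Give a point $x$ of slab $j$ the label $(j,b_j(x))$, with labels ordered lexicographically.

This target is an almost everywhere limit of rules in $\BB_{d,T}$. To see this, multiply the affine scores that define the slabs by a factor tending to infinity, and add the scores of $b_j$. Changing a target on a set of measure $p$ changes the expected minimal risk by at most $(n+1)p$. It therefore suffices to prove a lower bound of $\eps/10$ on average over these composite targets.

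Fix the training inputs and any auxiliary randomness. By Markov's inequality, with probability at least $0.8$, the set of $x_0$ with $(x_0,\dots,x_n)\in\mathcal G$ has measure at least $1/2$. Assume this, and consider one smoother.

Say that it errs \emph{locally} at a point $x_0$ of slab $j$ if the vote among the labels $(j,\cdot)$ is wrong. A local error is an error. The local vote has labels $b_j(x_i)$ and weights $a_i\,\ind[x_i\in\text{slab }j]$, so Proposition~\ref{core} applies to it. Let $Z_j$ be the Gaussian measure of the set of local errors in slab $j$. The $Z_j$ are independent, lie in $[0,1/m]$, and satisfy $\E\sum_jZ_j\ge\eps$. Chernoff's inequality, which here needs only $\E\sum_jZ_j\ge\eps/2$, gives
\begin{equation}\label{chernoff}
\PP\Big(\sum_jZ_j<\eps/4\Big)\le e^{-m\eps/16}\le\frac1{2G}.
\end{equation}
So with probability at least $1/2$, all $G$ smoothers have risk at least $\eps/4$. The expected minimal risk is at least $0.8\cdot\frac12\cdot\frac\eps4=\eps/10$.

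\emph{Part 2.} Use the same construction with $G=\lceil\exp(T^{2/3})\rceil$, and fix the training inputs as above. By Cramer's rule, the difference of two votes of \eqref{rls}, multiplied by $\det(K+n\lambda I)>0$, is a polynomial in $\lambda$ of degree less than $n$. Compare the true label at $x_0$ with each other label, and collect the positive roots of those polynomials that do not vanish identically. There are at most $nT$ roots, and the indicator of a local error is constant between consecutive roots.

The expected counting measure of these roots, over $x_0$ and the target, has mass at most $nT$. Cutting at its quantiles divides $(0,\infty)$ into at most $4nT/\eps+3\le G$ pieces. Each piece is a single point or an open interval of measure at most $\eps/2$.

For a given piece, let $Z_j$ be the measure of the set of points in slab $j$ where a local error occurs for \emph{every} $\lambda$ in the piece. These variables are again independent and lie in $[0,1/m]$. Comparing with one fixed $\lambda$ in the piece gives $\E\sum_jZ_j\ge\eps-\eps/2$. So \eqref{chernoff} holds for each piece, and a union bound finishes the proof as before.
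\end{proof}

\end{document}
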